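# A fourth-root law for mean-based preconditioning of optimal control problems with a variance penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how a variance penalty α affects mean-based solvers for stochastic Galerkin optimality systems. The constraint is a steady or unsteady diffusion equation with a stochastic distributed control. Its coefficient is affine in uniform random variables and has relative fluctuation at most θ ≤ 1/2. Put ρ = max{1, θ(1+α)^{1/4}}. For large ρ and ε ≤ 1/ρ, we construct a smooth problem, with small control cost and a fine mesh, on which every solver built from the mass and mean stiffness matrices needs Ω(ρ log(1/ε)) successive products with the fluctuation matrices to reach accuracy ε. MINRES with a reweighted block-diagonal preconditioner attains this bound, uniformly in the control cost and the discretization. For the steady problem we also prove spectral lower bounds for arbitrary preconditioners that do not depend on the fluctuation and, with a logarithmic loss, for matching preconditioners that use exact stochastic forward solves.

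---

The stochastic Galerkin finite element method (SGFEM) turns a control problem with random coefficients into one very large saddle point system. Most practical solvers for such systems are mean-based: they multiply by the full matrix, but invert only matrices formed from the mean coefficient [13, 15]. For the forward problem, their iteration counts are bounded in terms of the relative size θ of the fluctuation. When the cost functional also penalizes the variance of the state with a weight α, it is natural to ask whether the counts can be made independent of α.

Benner, Onwunta and Stoll [1] extended the matching strategy of Pearson and Wathen [12] to this setting. Assuming exact stochastic forward solves, they showed that the preconditioned Schur complement has its eigenvalues in $[\frac{1}{2(1+\alpha)},1)$. Their theorem holds for α below a threshold of the order of the mesh size. The recent analysis of hierarchical preconditioners by Li, Onwunta and Sousedík [6] starts from the same inclusion, with a restriction of the same kind. The bounds of Nobile and Vanzan [11] concern deterministic controls, and those of [7] concern a functional without a variance term. Lower bounds for matrix-vector algorithms are known for general matrices [3, 8], but they do not limit what a preconditioner can achieve for a given PDE. We know of no earlier lower bound in α for a class of solvers.

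We show that the governing quantity is $\rho=\max\{1,\theta(1+\alpha)^{1/4}\}$. A block-diagonal preconditioner gives a condition number $O(\rho)$ for every $\alpha\ge0$ and $\theta\le1/2$. For large ρ and accuracies below $1/\rho$, no mean-based Krylov or low-rank method improves the resulting worst-case iteration count by more than a constant factor.

The obstruction comes from two length scales. The control cost β balances the tracking term at the scale $\beta^{1/4}$, whereas it balances the variance term at the scale $(\beta/\alpha)^{1/4}$. A coefficient oscillating on the second scale couples the two. The optimality system then becomes singular at an *imaginary* fluctuation amplitude of order $\alpha^{-1/4}$, although the forward problem is holomorphic for all amplitudes in the unit disc (cf. [2]). A slow modulation of the amplitude makes the mean of the optimal state resemble Runge's function, while the iterates are confined to polynomials.

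Section 1 defines the problem and the class of solvers. Section 2 contains the upper and lower bounds for the stationary problem, and Section 3 treats the parabolic problem. Section 4 discusses the scope of the results.

## 1 Problem statement

As in [1], we minimize

$$\mathcal J(y,u)=\tfrac12\,\mathbb E\|y-\bar y\|^2_{L^2(\mathcal D)}+\tfrac\alpha2\|\mathrm{std}(y)\|^2_{L^2(\mathcal D)}+\tfrac\beta2\,\mathbb E\|u\|^2_{L^2(\mathcal D)}$$

subject to $-\nabla\cdot(a\nabla y)=u$ in a bounded domain $\mathcal D$ and $y=0$ on $\partial\mathcal D$. Here $\alpha\ge0$, $\beta>0$, and both $y$ and $u$ are random fields. We assume that

$$a=a_0(x)+\sum_{i=1}^Na_i(x)\xi_i,\qquad |a-a_0|\le\theta a_0,\qquad 0<\theta<1, \tag{1}$$

where the $\xi_i$ are independent and uniform on $[-1,1]$, and $a_0$ lies between two positive constants. Throughout,

$$q=(1+\alpha)^{1/4},\qquad \rho=\max\{1,\theta q\},$$

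and $c$ denotes a positive absolute constant that may change from line to line.

We use a conforming finite element space of dimension $J$ and the orthonormal Legendre polynomials $\psi_0=1,\ \psi_1=\sqrt3\,\xi_1,\dots,\psi_{P-1}$ of total degree at most $n$, where $n\ge1$. Let $M$ be the mass matrix, let $K_i$ be the exactly integrated stiffness matrix with weight $a_i$, and let $G_i(j,l)=\mathbb E[\xi_i\psi_j\psi_l]$. Define the $P\times P$ matrices

$$\Pi=\mathrm{diag}(1,0,\dots,0),\qquad Q=I-\Pi,\qquad E=\Pi+q^4Q.$$

With $\mathcal M=I\otimes M$, $\mathcal M_\alpha=E\otimes M$ and $\mathcal K=I\otimes K_0+\sum_{i\ge1}G_i\otimes K_i$, the optimality system is

$$\mathcal A\mathbf x:=\begin{bmatrix}\mathcal M_\alpha&0&-\mathcal K\\0&\beta\mathcal M&\mathcal M\\-\mathcal K&\mathcal M&0\end{bmatrix}\begin{bmatrix}\mathbf y\\\mathbf u\\\mathbf f\end{bmatrix}=\begin{bmatrix}\mathcal M\bar{\mathbf y}\\0\\0\end{bmatrix}. \tag{2}$$

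Its Schur complement is $S=\mathcal K\mathcal M_\alpha^{-1}\mathcal K+\beta^{-1}\mathcal M$. We write $y_h$ and $\bar y_h$ for the functions represented by $\mathbf y$ and $\bar{\mathbf y}$. Errors are measured by the quadratic part of the cost,

$$|||\mathbf x|||^2=\mathbf y^T\mathcal M_\alpha\mathbf y+\beta\,\mathbf u^T\mathcal M\mathbf u .$$

Kronecker factors equal to the identity are often omitted.

### 1.1 Mean-based solvers

We regard a vector in (2) as a $J\times3P$ matrix with spatial columns.

**Definition 1.** Let $U_0\subset\mathbb R^J$ be the smallest subspace that is invariant under $M$ and $K_0$ and contains the columns of the right-hand side. Let $U_{k+1}$ be the smallest subspace invariant under $M$ and $K_0$ that contains $U_k,K_1U_k,\dots,K_NU_k$. A vector has *depth at most $k$* if its columns lie in $U_k$.

A product with $\mathcal A$ raises the depth by at most one. The following operations do not raise it:

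- forming linear combinations, however the scalars are chosen;
- applying any matrix to the chaos index and the three block components;
- applying any element of the algebra generated by $M$ and $K_0$, including exact shifted solves and matrix functions;
- truncating by the singular value decomposition.

We call a solver *mean-based* if it forms its iterates from the right-hand side by these operations and products with the $K_i$. For example, the $k$th Krylov iterate from a zero initial guess has depth at most $k$ if the preconditioner is assembled from the mean-based or Kronecker product approximations of [1, 13, 15], with exact spatial solves. This remains true for low-rank MINRES. A symmetric hierarchical Gauss–Seidel sweep [6] with exact spatial solves adds at most $2n$ to the depth. Confining all iterates to a slowly growing subspace is a classical route to lower bounds in optimization [8, 9].

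## 2 The stationary control problem

### 2.1 A reweighted block-diagonal preconditioner

Set $T=\rho\,\Pi+(q^2/\rho)\,Q$ and

$$\mathcal P=\mathrm{blkdiag}\Big(\mathcal M_\alpha+\sqrt\beta\,T\otimes K_0,\ \ \beta\mathcal M,\ \ \beta^{-1}\big(\mathcal M+\sqrt\beta\,T^{-1}\otimes K_0\big)\Big). \tag{3}$$

Applying $\mathcal P^{-1}$ takes two shifted mean solves and one mass solve per chaos mode. For $\alpha=0$, the outer blocks are mean-based versions of the norms of Schöberl and Zulehner [14, 17]. The proof below is a weighted form of the usual inf-sup argument for those norms. The new ingredient is the weight $T$.

**Theorem 1.** *Under (1), for all $\alpha\ge0$, $\beta>0$ and all discretization parameters, every eigenvalue μ of $\mathcal P^{-1}\mathcal A$ satisfies*

$$\frac{1-\theta^2}{12\rho}\le|\mu|\le2 .$$

*Proof.* Put $y=\mathcal M^{1/2}\mathbf y$, $u=\beta^{1/2}\mathcal M^{1/2}\mathbf u$ and $p=-\beta^{-1/2}\mathcal M^{1/2}\mathbf f$. Let $C=\sqrt\beta\,\mathcal M^{-1/2}\mathcal K\mathcal M^{-1/2}$, and define $C_0$ in the same way from $I\otimes K_0$. The quadratic form of $\mathcal A$ becomes

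$$y^TEy+2p^TCy+|u|^2-2u^Tp=x^T\mathcal Bx+|u-p|^2,\qquad \mathcal B=\begin{bmatrix}E&C\\C&-I\end{bmatrix}, \tag{4}$$

where $x=(y,p)$. The preconditioner becomes $\mathrm{blkdiag}(W_1,I,W_2)$, with $W_1=E+TC_0$ and $W_2=I+T^{-1}C_0$. The matrices $E$, $T$ and $C_0$ commute. For $W=\mathrm{blkdiag}(W_1,W_2)$ we have $\|x\|_W^2=|x|_0^2+|x|_1^2$, where

$$|x|_0^2=y^TEy+|p|^2,\qquad |x|_1^2=|\hat y|^2+|\hat p|^2,\qquad \hat y=(TC_0)^{1/2}y,\quad\hat p=(T^{-1}C_0)^{1/2}p .$$

By (1), the symmetric matrix $F=C_0^{-1/2}(C-C_0)C_0^{-1/2}$ has norm at most θ. Let $r=q/\rho\in[1,1/\theta]$ and $F_T=T^{1/2}FT^{-1/2}$. Then $\|F_T\|\le r\theta\le1$. The symmetric part of $F_T$ is

$$F+\Big(\frac{r+r^{-1}}2-1\Big)(QF\Pi+\Pi FQ),$$

so its norm is at most $\theta(r+r^{-1})/2\le(1+\theta^2)/2$. Consequently,

$$|p^TCy|=|\hat p^T(I+F_T)\hat y|\le|x|_1^2,\qquad y^TTCy+p^TT^{-1}Cp\ge\frac{1-\theta^2}2|x|_1^2. \tag{5}$$

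The second inequality takes the place of the mesh-dependent criterion from [10] that is used in [1]. The first, together with $\big||u|^2-2u^Tp\big|\le2|u|^2+|p|^2$, gives $|\mu|\le2$.

For the lower bound, take $x'=(y,-p)$ and $x''=(T^{-1}p,Ty)$. Then $x'^T\mathcal Bx=|x|_0^2$. Since $TE^{-1/2}=\rho\Pi+\rho^{-1}Q$, we have $|x''|_0\le\rho|x|_0$, $|x''|_1=|x|_1$ and

$$x''^T\mathcal Bx=y^TTCy+p^TT^{-1}Cp+p^T(T^{-1}E-T)y\ge\frac{1-\theta^2}2|x|_1^2-\frac\rho2|x|_0^2 .$$

The test vector $\rho x'+x''$ has $W$-norm at most $2\rho\|x\|_W$, and its product with $\mathcal Bx$ is at least $\frac{1-\theta^2}{2}\|x\|_W^2$. Hence

$$\|\mathcal Bx\|_{W^{-1}}\ge\frac{1-\theta^2}{4\rho}\|x\|_W . \tag{6}$$

Finally, since $W_2\succeq I$, the forms $\|x\|_W^2+|u|^2$ and $\|x\|_W^2+|u-p|^2$ are within a factor 3 of each other. In the second of these norms, the inf-sup constant of (4) is at least the constant in (6). Changing to the first norm loses at most a factor 3. □

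Spectrally equivalent approximations of the blocks in (3) change these bounds only by the equivalence constants. With $\kappa=24\rho/(1-\theta^2)$, the standard MINRES estimate [4] reduces the $\mathcal P^{-1}$-norm of the residual by the factor $2\big(\frac{\kappa-1}{\kappa+1}\big)^{\lfloor k/2\rfloor}$ in $k$ steps. The right-hand side of (2) has $\mathcal P^{-1}$-norm at most $\|\bar y_h\|$. From a zero initial guess we therefore obtain

$$|||\mathbf x-\mathbf x_k|||\le\|\mathbf x-\mathbf x_k\|_{\mathcal P}\le\kappa\,\mathrm e^{-(k-1)/\kappa}\,\|\bar y_h\| . \tag{7}$$

### 2.2 A one-dimensional auxiliary problem

All our lower bounds rest on one computation. Let $m=\lfloor q\rfloor$ and $\delta\in[0,1]$. On $V=(H^2\cap H_0^1)(0,\pi)\otimes\mathbb C^P$, define

$$Av=-v''+\delta v,\qquad Bv=G_1\big[-(\cos(ms)\,v')'+\delta\cos(ms)\,v\big],\qquad C(z)=A+zB .$$

We write $\|\cdot\|$ for the $L^2$ norm and $(\cdot,\cdot)$ for the bilinear $L^2$ pairing, with respect to which $C(z)$ is symmetric. Since $\|G_1\|\le1$, the Lax–Milgram lemma and elliptic regularity show that $C(z):V\to L^2$ is an isomorphism for $|z|<1$. Put $e_j(s)=\sqrt{2/\pi}\,\sin(js)$ for $j\in\mathbb Z$, and $\phi_0=e_1\psi_0$.

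**Proposition 1.** *There are absolute constants $z_0\in(0,1/14]$ and $m_0\in\mathbb N$, $m_0\ge100$, with the following property. If $m\ge m_0$, there are $v_z,w_z\in V$ and $\sigma(z)\in\mathbb C$, holomorphic near $|z|\le z_0$ and real for real $z$, such that*

$$C(z)v_z=w_z,\qquad Ev_z+C(z)w_z=\sigma(z)\phi_0,\qquad (v_z,\phi_0)=1, \tag{8}$$

*and $\|v_z\|+\|w_z\|\le c(1+m|z|)$. Moreover, $\sigma(0)=1+(1+\delta)^2$ and*

$$\sigma(z)=\frac{m^2}{12}(z^2+\zeta^2)\,\chi(z), \tag{9}$$

*where $0<\zeta\le z_0/2$, and χ is even and holomorphic with $|\chi-1|\le1/50$ on $|z|\le z_0$.*

*Proof.* For $\psi\in\mathbb C^P$ we have

$$B(e_j\psi)=\tfrac12\sum_\pm\big(j(j\pm m)+\delta\big)\,e_{j\pm m}\,G_1\psi .$$

Hence $E$, $A$ and $B$ preserve both the closed span $Z$ of the functions $e_j\psi$ with $j\in1+m\mathbb Z$ and its orthogonal complement. In particular,

$$B\phi_0=\frac1{2\sqrt3}\sum_\pm(1+\delta\pm m)\,e_{1\pm m}\psi_1,\qquad\|B\phi_0\|^2=\frac{m^2+(1+\delta)^2}6\le\frac{m^2}4 .$$

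Let $V'=\{v\in V\cap Z:(v,\phi_0)=0\}$, with the norm $\|v\|_*^2=\|E^{1/2}v\|^2+\|Av\|^2$. Each basis function $e_j\psi_l$ of $V'$ has either $|j|\ge m-1$ or $l\ne0$. In the latter case $E$ multiplies it by $q^4\ge m^4$. Thus $\|v\|\le(m-1)^{-2}\|v\|_*$ on $V'$. Using $Bv=G_1[\cos(ms)Av+m\sin(ms)v']$ and $\|v'\|^2\le\|Av\|\,\|v\|$, we obtain $\|Bv\|\le3\|v\|_*$ on $V'$.

Consider the form $b_z(v,\phi)=(Ev,\phi)+(C(z)v,C(z)\phi)$. For $|z|\le1/14$, the difference $b_z-b_0$ has norm at most $6|z|+9|z|^2<1/2$ on $V'$. For $\phi\in V'$ we have $b_z(\phi_0,\phi)=z\ell_z(\phi)$, where

$$\ell_z(\phi)=\big(B\phi_0,\,(1+\delta)\phi+C(z)\phi\big),\qquad|\ell_z(\phi)|\le m\|\phi\|_* .$$

A Neumann series gives a holomorphic $\varphi_z\in V'$ with $b_z(\varphi_z,\cdot)=\ell_z$ on $V'$ and $\|\varphi_z\|_*\le2m$. Set $v_z=\phi_0-z\varphi_z$ and $w_z=C(z)v_z$. These satisfy the stated norm bound, and

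$$b_z(v_z,\phi)=\sigma(z)(\phi_0,\phi)\quad\text{for all }\phi\in V,$$

where

$$\sigma(z)=1+(1+\delta)^2+m^2z^2\gamma(z),\qquad\gamma(z)=m^{-2}\big(\|B\phi_0\|^2-\ell_z(\varphi_z)\big).$$

Since $C(z)$ is a symmetric isomorphism, this identity implies $w_z=C(z)^{-1}(\sigma(z)\phi_0-Ev_z)\in V$. This proves (8).

The function γ satisfies $|\gamma|\le3$ and is real on the real axis. It is even, because the reflection $\xi_1\mapsto-\xi_1$ fixes $E$, $A$ and $\phi_0$ and changes the sign of $B$. The form $b_0$ is diagonal in the basis $e_j\psi_l$. With $\mu_\pm=(m\pm1)^2+\delta$, it follows that

$$\gamma(0)=\frac1{12m^2}\sum_\pm(1+\delta\pm m)^2\Big(1-\frac{(1+\delta+\mu_\pm)^2}{q^4+\mu_\pm^2}\Big)=\frac1{12}+O(m^{-1}).$$

By Cauchy's estimate, we can choose $z_0$ and $m_0$ so that $|12\gamma-1|\le1/100$ on $|z|\le z_0$.

After enlarging $m_0$, Rouché's theorem, with the comparison function $m^2z^2/12$, shows that σ has exactly two zeros in this disc. On the imaginary axis σ is real, positive at $0$ and negative at $\pm\mathrm iz_0$. The zeros are therefore $\pm\mathrm i\zeta$, with $0<\zeta\le c/m$, and (9) defines an even holomorphic function χ. On $|z|=z_0$ we have $\chi=12\gamma+O(m^{-2})$. Enlarging $m_0$ once more and applying the maximum principle completes the proof. □

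Evaluating (9) at zero gives $m^2\zeta^2\chi(0)=12\sigma(0)$. Since $m\le q\le1.01m$, we obtain

$$\zeta<8/q\quad\text{for }\delta\in[0,1],\qquad\qquad4.85/q\le\zeta\le5/q\quad\text{for }\delta=0. \tag{10}$$

### 2.3 Bounding the number of iterations from below

In the rest of Section 2, $\mathcal D=(0,\pi)^2$, we use $\mathbf Q_1$ elements on a uniform square mesh of width $h$, and $\beta=\nu^{-4}$ for a positive integer ν. Our example is

$$a=1+\theta\,\xi_1\cos(m\nu x_1)\cos x_2,\qquad\bar y=e_1(\nu x_1)\,e_1(x_2), \tag{11}$$

with $\bar y_h$ the nodal interpolant of $\bar y$. It involves only one random variable, and the chaos degree $n\ge1$ is arbitrary.

**Theorem 2.** *There are absolute constants $\theta_0,\rho_0,c_0>0$ such that the following holds. Let $\theta\le\theta_0$, $\rho\ge\rho_0$, $0<\varepsilon<1$ and $\nu^2\ge c_0\rho^2/\varepsilon$. Let $\mathbf x$ solve (2) with the data (11), where $h$ is sufficiently small. Then $|||\mathbf x|||\ge\rho^{-1/2}\|\bar y_h\|$. Moreover, for $0\le k\le\frac\rho5\ln\frac1\varepsilon$, the state component $y^{(k)}$ of every vector of depth at most $k$ satisfies*

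$$\|\mathbb Ey_h-\mathbb Ey^{(k)}\|_{L^2(\mathcal D)}\ge\tfrac13\,\mathrm e^{-5k/\rho}\,|||\mathbf x||| . \tag{12}$$

*Proof.* Take $\theta_0=z_0/2$. For large $\rho_0$ we then have $\rho=\theta q$ and $m\ge\max\{m_0,\rho,2/z_0\}$. We use Proposition 1 with $\delta=0$.

*Step 1: vectors of depth $k$.* Let $I_h$ denote nodal interpolation in one variable. Let $\mathcal W_k\subset\mathbb R^J$ consist of the coefficient vectors of finite element functions of the form

$$\sum_{l=1}^{k+1}g_l(x_1)\,(I_he_l)(x_2).$$

The discrete sines are eigenvectors of the one-dimensional mass and stiffness matrices, so $M$ and $K_0$ preserve $\mathcal W_k$.

The matrix $K_1$ is a sum of two Kronecker products. Their $x_2$-factors are the mass and stiffness matrices with weight $\cos x_2$. Extend all functions of $x_2$ oddly and $2\pi$-periodically. By translation invariance of the mesh, either matrix with weight $\mathrm e^{\pm\mathrm ix_2}$ maps the grid function $\mathrm e^{\mathrm ilx_2}$ to a multiple of $\mathrm e^{\mathrm i(l\pm1)x_2}$. The weight $\cos x_2$ also preserves oddness. Hence both factors map the $l$th discrete sine into the span of the sines with indices $l\pm1$.

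Thus $K_1\mathcal W_k\subset\mathcal W_{k+1}$. The right-hand side has its columns in $\mathcal W_0$, and so $U_k\subset\mathcal W_k$.

*Step 2: an approximate solution.* Before spatial discretization, and with $w=\sqrt\beta\,u$, the optimality system reads

$$Ey+\mathcal Cw=\bar y\psi_0,\qquad\mathcal Cy-w=0,\qquad\mathcal C=-\nu^{-2}\nabla\cdot(\mathbf a\nabla), \tag{13}$$

where $\mathbf a=I+\theta\cos(m\nu x_1)\cos(x_2)\,G_1$. In these variables $|||(y,w)|||^2=\|E^{1/2}y\|^2+\|w\|^2$. Extend $v_z$ and $w_z$ oddly and $2\pi$-periodically, and define the $H^2\cap H_0^1$ functions

$$(\tilde y,\tilde w)(x)=\frac{(v_z,w_z)(\nu x_1)}{\sigma(z)}\,e_1(x_2),\qquad z=\theta\cos x_2 .$$

By (8), they solve (13) up to the residual $-\nu^{-2}\partial_2\big(\mathbf a\,\partial_2(\tilde w,\tilde y)\big)$.

Let $t\in[-\theta,\theta]$ and $|z-t|\le1/m$. By (9) and (10), $|\sigma(z)|\ge c(1+m|t|)^2$. Cauchy's estimate and the norm bound in Proposition 1 then give

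$$\Big\|\partial_t^j\frac{(v_t,w_t)}{\sigma(t)}\Big\|\le\frac{c\,m^j}{1+m|t|},\qquad j=0,1,2 .$$

We have $\theta m\le\rho$ and $\int_0^\pi(1+\theta m|\cos x_2|)^{-2}dx_2\le c/\rho$. By the chain rule, the residual therefore has $L^2$ norm at most $c\nu^{-2}\rho^{3/2}$. Test the two error equations with $y-\tilde y$ and $-(w-\tilde w)$, respectively, and add them. The terms containing $\mathcal C$ cancel, which leaves

$$|||(y-\tilde y,w-\tilde w)|||\le c\,\nu^{-2}\rho^{3/2}. \tag{14}$$

*Step 3: the sine expansion of the mean.* Integrating $\mathbb E\tilde y$ in $x_1$ against the unit vector $e_1(\nu x_1)$ gives

$$H(x_2)=e_1(x_2)/\sigma(\theta\cos x_2).$$

Define $\eta>0$ by $\sinh\eta=\zeta/\theta$. By (10), $4.85/\rho\le\sinh\eta\le5/\rho$. The Poisson kernel expansion

$$\frac1{\cos^2s+\sinh^2\eta}=\frac2{\sinh2\eta}\sum_{j\in\mathbb Z}(-1)^j\mathrm e^{-2|j|\eta}\mathrm e^{2\mathrm ijs}$$

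yields

$$R(s):=\frac{\sinh^2\eta\;e_1(s)}{2(\cos^2s+\sinh^2\eta)}=\sinh\eta\sum_{j\ge0}(-1)^j\mathrm e^{-(2j+1)\eta}\,e_{2j+1}(s). \tag{15}$$

By (9) and $\sigma(0)=2$, we have $H(s)=R(s)\,\chi(0)/\chi(\theta\cos s)$.

Let $\mathcal N=|||(\tilde y,\tilde w)|||$. For real $z$, (8) implies $(Ev_z,v_z)+\|w_z\|^2=\sigma(z)$, so $\mathcal N^2=(H,e_1)$. Since $Re_1\ge0$, this lies between $\frac{49}{51}$ and $\frac{51}{49}$ times $\mathrm e^{-\eta}\sinh\eta$. For large $\rho_0$, it follows that

$$4/\rho\le\mathcal N^2\le\tfrac{51}{49}\sinh\eta . \tag{16}$$

Let $d_k$ denote the $L^2(0,\pi)$ distance to $\mathrm{span}\{e_1,\dots,e_{k+1}\}$. From (15),

$$d_k(R)\ge\frac{\sinh\eta\;\mathrm e^{-(k+3)\eta}}{\sqrt{1-\mathrm e^{-4\eta}}}\ge\tfrac12\sqrt{\sinh\eta}\;\mathrm e^{-(k+3)\eta}.$$

Now write

$$H(s)=\frac{\chi(0)}{\chi(\mathrm i\zeta)}R(s)+\frac{12}{m^2}R_1(\theta\cos s)\,e_1(s),\qquad R_1(z)=\frac{\chi(z)^{-1}-\chi(\mathrm i\zeta)^{-1}}{z^2+\zeta^2}.$$

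Because χ is even, $R_1$ is holomorphic on $|z|\le z_0$, and $|R_1|\le c$ there by the maximum principle. Its Taylor polynomial of degree $k$ has error at most $c\,2^{-k}$ on $[-\theta,\theta]$. A polynomial of degree $k$ in $\cos s$, multiplied by $e_1$, lies in $\mathrm{span}\{e_1,\dots,e_{k+1}\}$. Using (16) and $m\ge\rho\ge\rho_0$, with $\rho_0$ large, we obtain for every $k\ge0$

$$d_k(H)\ge0.47\,\mathrm e^{-(k+3)\eta}\mathcal N-c\,m^{-2}2^{-k}\ge0.45\,\mathrm e^{-5k/\rho}\mathcal N . \tag{17}$$

*Step 4: the discrete solution.* By (16), a large enough $c_0$ makes the right-hand side of (14) at most $\varepsilon\mathcal N/20$. In the stated range of $k$ we have $\varepsilon\le\mathrm e^{-5k/\rho}$. By (17), the distance from $\mathbb Ey$ to $L^2(0,\pi)\otimes\mathrm{span}\{e_1,\dots,e_{k+1}\}$ is then at least

$$0.4\,\mathrm e^{-5k/\rho}\mathcal N\ge0.38\,\mathrm e^{-5k/\rho}\,|||(y,w)||| .$$

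Also $|||(y,w)|||\ge1.9\rho^{-1/2}$ and $\|\bar y\|=1$.

With $\mathcal G=\mathcal C^{-1}$, the solution of (13) is $w=(I+\mathcal GE\mathcal G)^{-1}\mathcal G\bar y\psi_0$ and $y=\mathcal Gw$. The discrete solution is given by the same formulas, with $\bar y_h$ and the Galerkin solution operator $\mathcal G_h$. As $h\to0$, we have $\mathcal G_h\to\mathcal G$ in the $L^2$ operator norm, $\bar y_h\to\bar y$ and $I_he_l\to e_l$. The discrete norms and distances therefore converge to those just estimated. Only finitely many $k$ are involved, so Step 1 gives both assertions for small $h$. □

Together, the two theorems determine the worst-case complexity.

**Corollary 1.** *Let $\theta\le1/2$, let ρ exceed a suitable absolute constant, and let $0<\varepsilon\le1/\rho$. Consider the least depth of a vector $\mathbf x'$ with $|||\mathbf x-\mathbf x'|||\le\varepsilon\|\bar y_h\|$. Its supremum over coefficients satisfying (1), targets, values of β and discretizations is*

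$$\Theta\big(\theta\,(1+\alpha)^{1/4}\ln(1/\varepsilon)\big),$$

*with absolute constants. MINRES with the preconditioner (3) attains this order.*

*Proof.* The upper bound follows from (7), since $\kappa\le32\rho\le32/\varepsilon$. For the lower bound, apply Theorem 2 with $\theta'=\min\{\theta,\theta_0\}$, so that $\rho'=\theta'q\in[2\theta_0\rho,\rho]$. If $k\le\frac{\rho'}{20}\ln\frac1\varepsilon$, the error is at least $\frac13\varepsilon^{1/4}\rho^{-1/2}\|\bar y_h\|\ge\frac13\varepsilon^{3/4}\|\bar y_h\|$. This exceeds $\varepsilon\|\bar y_h\|$ when $\rho>81$. □

### 2.4 Spectral bounds for general preconditioners

Definition 1 does not cover algebraic multigrid cycles, which need not lie in the algebra generated by $M$ and $K_0$. Nor does it cover exact stochastic forward solves. For such preconditioners we bound the quality of any eigenvalue inclusion that holds uniformly under (1). We write spr for the spectral radius and use the following result.

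**Proposition 2** (Vesentini [16]). *If $X(z)$ is a holomorphic square matrix function, then $\ln\mathrm{spr}\,X(z)$ is subharmonic.*

Let $\mathcal A(z)$ and $S(z)$ be the matrices for the coefficient $1+z\,\xi_1\cos(m\nu x_1)$. They are polynomials in $z$. For $z=t\in[-\theta,\theta]$, this coefficient satisfies (1) and has mean 1.

**Theorem 3.** *Let $q\ge m_0$ and $\rho\ge8$, let ν be any positive integer, and let $h$ be sufficiently small.*

*(i) Let $\mathcal P$ be any symmetric positive definite matrix. If the eigenvalues of $\mathcal P^{-1}\mathcal A(t)$ have moduli in $[\lambda,\Lambda]\subset(0,\infty)$ for $t=0,\pm\theta$, then $\Lambda/\lambda\ge\rho/8$.*

*(ii) Let $\mathcal P$ be any invertible matrix, and let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. Then $\mathrm{spr}\,p(\mathcal P^{-1}\mathcal A(t))\ge\mathrm e^{-8k/\rho}$ for some $t\in[-\theta,\theta]$.*

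*(iii) Let $\theta\le1/4$, and let $\mathcal Q(z)$ be holomorphic near $|z|\le1/2$. Suppose that the eigenvalues of $\mathcal Q(t)S(t)$ lie in $[\lambda,\Lambda]$ for all $t\in[-\theta,\theta]$, where $\Lambda\ge4\lambda>0$. Suppose also that $\mathrm{spr}(\mathcal Q(z)S(z))\le\Gamma\Lambda$ for $|z|\le1/2$, where $\Gamma\ge1$. Then*

$$\Lambda/\lambda\ge\Big(\frac\rho{4\ln(10\Gamma)}\Big)^2 .$$

*Proof.* We first find $z_h$ with $|z_h|<8/q$ at which $\mathcal A(z_h)$, and hence $S(z_h)$, is singular. Define $\mathcal C(z)$, $\mathcal G(z)$ and $\mathcal G_h(z)$ for the present coefficient as in Section 2.3. For $|z|\le1/2$, the operator $\mathcal G(z)$ is compact on $L^2$ and holomorphic in $z$. Céa's lemma and $H^2$ regularity on the square give $\mathcal G_h(z)\to\mathcal G(z)$ in norm, uniformly on this disc. Put $X=I+\mathcal GE\mathcal G$ and $X_h=I+\mathcal G_hE\mathcal G_h$.

On functions $\phi(\nu x_1)e_1(x_2)$, the operator $\mathcal C(z)$ acts as $C(z)$ with $\delta=\nu^{-2}$. By (8) and (9), $X(\mathrm i\zeta)$ annihilates the nonzero function $w_{\mathrm i\zeta}(\nu x_1)e_1(x_2)$. Since $X(0)$ is invertible, this singularity is isolated by the analytic Fredholm theorem [5, Ch. VII]. By (10), there is a closed disc around $\mathrm i\zeta$, contained in $|z|<8/q$, on whose boundary $X$ is invertible.

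Suppose that $X_h$ were invertible throughout this disc along a sequence $h\to0$. The inverses would be uniformly bounded on the boundary and, by the maximum principle, at $\mathrm i\zeta$. This contradicts the singularity of $X(\mathrm i\zeta)$. Thus $X_h(z_h)w=0$ for some $z_h$ in the disc and some $w\ne0$. The function $w$ lies in the discrete space, and $(\mathcal G_hw,w)$ solves the homogeneous discrete version of (13). Hence $\mathcal A(z_h)$ is singular.

(i) Write $\mathcal A(z)=\mathcal A(0)+z\mathcal A'$. The hypothesis at $\pm\theta$ gives $\|\mathcal P^{-1/2}\mathcal A'\mathcal P^{-1/2}\|\le\Lambda/\theta$. The singularity at $z_h$ then forces $\lambda\le|z_h|\Lambda/\theta\le8\Lambda/\rho$.

(ii) Let $g(z)=\ln|z/\theta+\sqrt{z^2/\theta^2-1}|\ge0$ be the Green function of the complement of $[-\theta,\theta]$. Its level curves are ellipses with semi-axes $\theta\cosh g$ and $\theta\sinh g$. Therefore $g(z_h)\le|z_h|/\theta<8/\rho\le1$.

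Let $\Phi(z)=\ln\mathrm{spr}\,p(\mathcal P^{-1}\mathcal A(z))$. The function $\Phi-kg$ is subharmonic off the segment and bounded above, so it is at most $\max_{[-\theta,\theta]}\Phi$. Since $p(0)=1$, we have $\Phi(z_h)\ge0$, and the claim follows.

(iii) Let $\mathsf T_k$ be the Chebyshev polynomial, let $l(\mu)=(\Lambda+\lambda-2\mu)/(\Lambda-\lambda)$, and put

$$\Phi(z)=\ln\mathrm{spr}\,\mathsf T_k\big(l(\mathcal Q(z)S(z))\big).$$

Then $\Phi\le0$ on the segment. The ellipse $g=1$ lies in $|z|\le1/2$. On it, $\Phi\le k\ln(10\Gamma)$, because $|l(\mu)|\le13\Gamma/3$ for $|\mu|\le\Gamma\Lambda$ and $|\mathsf T_k(s)|\le(2|s|+1)^k$. The maximum principle between the segment and the ellipse gives $\Phi(z_h)\le k\ln(10\Gamma)\,g(z_h)$. On the other hand,

$$\Phi(z_h)\ge\ln\mathsf T_k(l(0))\ge2k\sqrt{\lambda/\Lambda}-\ln2 .$$

Divide by $k$ and let $k\to\infty$. □

For $\theta\le1/2$, part (i) shows that the inclusion of Theorem 1 has the optimal order among all positive definite preconditioners that do not depend on the fluctuation, whether block-diagonal or not. Part (iii) limits what can be gained by retuning the matching term of [1], where $\mathcal M_u=\sqrt{(1+\alpha)/\beta}\,\mathcal M$.

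**Corollary 2.** *In the setting of Theorem 3, let $\theta\le1/4$ and $\beta=1$. Let $\mathcal M_u$ be symmetric and independent of $t$, with $0\preceq\mathcal M_u\preceq(1+\alpha)\mathcal M$, and put $S_1=(\mathcal K+\mathcal M_u)\mathcal M_\alpha^{-1}(\mathcal K+\mathcal M_u)$. If $[\lambda,\Lambda]\subset(0,\infty)$ contains the spectrum of $S_1(t)^{-1}S(t)$ for all $t\in[-\theta,\theta]$, then*

$$\max\{4,\Lambda/\lambda\}\ge\frac{\theta^2\sqrt{1+\alpha}}{\big(21\ln(1+\alpha)\big)^2}.$$

*Proof.* In the scaled variables of Theorem 1, $S=CE^{-1}C+I$ and $S_1=YE^{-1}Y$. Here $Y-C$ is positive semidefinite with norm at most $q^4$. The first Dirichlet eigenvalue of $\mathcal D$ is 2, so the Hermitian part of $Y$ is at least $\frac12C_0\succeq I$ for $|z|\le1/2$. Hence $\|Y^{-1}\|\le1$ and $\|Y^{-1}C\|,\|CY^{-1}\|\le2q^4$.

The matrix $S_1^{-1}S$ is similar to $EY^{-1}SY^{-1}$, whose norm is at most $5q^{12}$. For real $t$ we have $S_1\preceq2q^8S$, so $\Lambda\ge1/(2q^8)$. After decreasing λ to $\Lambda/4$ if necessary, Theorem 3(iii) applies with $\mathcal Q=S_1^{-1}$ and $\Gamma=10q^{20}$. Since $q\ge100$, we have $4\ln(10\Gamma)\le21\ln(1+\alpha)$. □

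## 3 The parabolic control problem

We now take the constraint $\partial_ty-\nabla\cdot(a\nabla y)=u$ with zero initial and boundary values. Following [1], we use $n_t\ge2$ implicit Euler steps of length τ and the trapezoidal weights $D=\mathrm{diag}(\frac12,1,\dots,1,\frac12)$. Let $J_0$ have entries $1$ on the diagonal and $-1$ on the subdiagonal, and let $\mathcal K_t=J_0\otimes\mathcal M+\tau I\otimes\mathcal K$. The system matrix is

$$\hat{\mathcal A}=\begin{bmatrix}\tau D\otimes\mathcal M_\alpha&0&-\mathcal K_t^T\\0&\beta\tau D\otimes\mathcal M&\tau I\otimes\mathcal M\\-\mathcal K_t&\tau I\otimes\mathcal M&0\end{bmatrix},$$

and the first block of the right-hand side is $(\tau D\otimes\mathcal M)\bar{\mathbf y}$.

All function norms now include the trapezoidal sum in time. Definition 1 applies with $3Pn_t$ columns. Operations on the time index and tensor train rounding do not raise the depth.

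### 3.1 Extending the preconditioner

Put $y=(\tau D\otimes\mathcal M)^{1/2}\mathbf y$, $u=(\beta\tau D\otimes\mathcal M)^{1/2}\mathbf u$ and $p=-(\tau\beta^{-1}D^{-1}\otimes\mathcal M)^{1/2}\mathbf f$. The quadratic form of $\hat{\mathcal A}$ becomes $x^T\hat{\mathcal B}x+|u-p|^2$, where

$$\hat{\mathcal B}=\begin{bmatrix}E&C+L^T\\C+L&-I\end{bmatrix},\qquad L=\frac{\sqrt\beta}\tau\,D^{1/2}J_0D^{-1/2}.$$

Let $\hat{\mathcal P}$ be the preconditioner that takes the form $\mathrm{blkdiag}(W_1,I,\hat S)$ in these variables, with $\hat S=W_2+LW_1^{-1}L^T$. Applying $\hat{\mathcal P}^{-1}$ does not raise the depth.

**Theorem 4.** *Under (1), for all $\alpha\ge0$, $\beta>0$ and all discretization parameters, every eigenvalue μ of $\hat{\mathcal P}^{-1}\hat{\mathcal A}$ satisfies*

$$\frac{1-\theta^2}{474\rho}\le|\mu|\le15 .$$

*Proof.* Since $1\ge D_{22}\ge D_{33}\ge\cdots$, every $v\in\mathbb R^{n_t}$ satisfies

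$$2v^TDJ_0v\ge v_1^2+\sum_{j\ge2}D_{jj}(v_j^2-v_{j-1}^2)\ge0 .$$

Thus $L+L^T\succeq0$. Moreover, $L$ commutes with $T$. With the test vectors from Theorem 1, $L$ contributes nothing to $x'^T\hat{\mathcal B}x$, and it contributes $y^TTLy+p^TT^{-1}L^Tp\ge0$ to $x''^T\hat{\mathcal B}x$. Hence (6) also holds for $\hat{\mathcal B}$.

Split $\hat{\mathcal B}=\mathcal R+\mathcal F$, where

$$\mathcal R=\begin{bmatrix}W_1&L^T\\L&-W_2\end{bmatrix},\qquad\mathcal F=\begin{bmatrix}-TC_0&C\\C&T^{-1}C_0\end{bmatrix}.$$

By (5), $\|W^{-1/2}\mathcal FW^{-1/2}\|\le3$. Put $\hat W=\mathrm{blkdiag}(W_1,\hat S)\succeq W$ and $X=\hat S^{-1/2}LW_1^{-1/2}$. Then $\|X\|\le1$ and

$$\hat W^{-1/2}\mathcal R\hat W^{-1/2}=\begin{bmatrix}I&X^T\\X&XX^T-I\end{bmatrix}.$$

As usual for Schur complement preconditioners, a singular value decomposition of $X$ reduces this matrix to $2\times2$ blocks. They have determinant $-1$ and trace in $[0,1]$, so their eigenvalues have moduli in $[1/2,2]$. It follows that $\|\hat W^{-1/2}\hat{\mathcal B}\hat W^{-1/2}\|\le5$. The identity

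$$\hat{\mathcal B}^{-1}=\mathcal R^{-1}-\mathcal R^{-1}\mathcal F\mathcal R^{-1}+\mathcal R^{-1}\mathcal F\hat{\mathcal B}^{-1}\mathcal F\mathcal R^{-1}$$

and (6) give

$$\|\hat W^{1/2}\hat{\mathcal B}^{-1}\hat W^{1/2}\|\le2+12+36\cdot\frac{4\rho}{1-\theta^2}\le\frac{158\rho}{1-\theta^2}.$$

Restoring the control variable costs a factor 3 in each bound, as in Theorem 1. □

**Remark 1.** The block $\hat S=W_1^{-1}(W_1W_2+LL^T)$ can be approximated using shifted mean solves. After diagonalizing the $n_t\times n_t$ matrix $LL^T$, each spatial block of $W_1W_2+LL^T$ has the form $C_0^2+b_1C_0+b_0I$ with $b_0,b_1>0$. Take $r_1=b_1+\sqrt{b_0}$ and $r_2=b_0/r_1$. The product $(C_0+r_1I)(C_0+r_2I)$ exceeds this block by $(\sqrt{b_0}+r_2)C_0\preceq C_0^2+b_0I$. It is therefore spectrally equivalent to the block within a factor 2.

### 3.2 Extending the lower bound

**Theorem 5.** *Fix $n_t$ and τ, and take the data (11), constant in time. With a possibly larger absolute constant $c_0$, Theorem 2 holds for $\hat{\mathcal A}$ provided that $\nu^2\ge c_0(\rho^2+\tau^{-1})/\varepsilon$. Corollary 1 then holds for the parabolic problem, with $\hat{\mathcal P}$ in place of (3).*

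*Proof.* Let $b=(\tau D)^{1/2}(1,\dots,1)^T$. After scaling in time, the analogue of (13) is

$$Ey+(\mathcal C+L^T)w=b\otimes\bar y\psi_0,\qquad(\mathcal C+L)y-w=0 .$$

Use the approximate solution $b\otimes(\tilde y,\tilde w)$, whose norm is $|b|\mathcal N$. Since $\|L\|\le3\nu^{-2}\tau^{-1}$, its residual has norm at most $c\nu^{-2}(\rho^2+\tau^{-1})|b|\mathcal N$. The terms containing $\mathcal C+L$ cancel in the energy argument leading to (14), so the error is at most $\varepsilon|b|\mathcal N/20$.

Steps 1 and 3 of the proof of Theorem 2 apply at each time level. Step 4 applies with $\mathcal G=(\mathcal C+L)^{-1}$ and $w=(I+\mathcal G^*E\mathcal G)^{-1}\mathcal G^*(b\otimes\bar y\psi_0)$. Finally, Theorem 4 gives (7) with $\kappa=c\rho/(1-\theta^2)$, and the proof of Corollary 1 carries over. □

## 4 Conclusions and outlook

The mesh-dependent restriction on α in [1] can be avoided by reweighting the preconditioner, but the dependence on α cannot be removed by mean-based methods. For $\theta\le1/2$, they are fully robust as long as $\alpha=O(\theta^{-4})$. Beyond that range, the worst-case number of iterations per digit at high accuracy grows like $\theta\alpha^{1/4}$, for both the stationary and the parabolic problem.

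The lower bounds are asymptotic, and we have not optimized their constants. The hard coefficient is smooth, but it oscillates on the scale $(\beta/\alpha)^{1/4}$, so better bounds may hold when its gradient is bounded independently of α and β. The results also leave room for preconditioners that invert a part of the optimality system coupling the mean to the fluctuation, since these need not satisfy the holomorphy assumption of Theorem 3(iii). How cheaply such a part can be inverted remains to be studied.
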